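# FINDING A KKT POINT OF A QUADRATIC PROGRAM WITH TWO NEGATIVE EIGENVALUES IS CLS-COMPLETE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inertia controlling methods repair an indefinite Hessian by adding rank-one matrices. We determine how many such repairs a quadratic program over a rational polytope can need before its local solution becomes hard. With one negative eigenvalue, an exact local minimizer can be computed in polynomial time. With two, computing a Karush–Kuhn–Tucker (KKT) point, exactly or to a tolerance written in binary, is complete for the class CLS = PPAD ∩ PLS. It is therefore as hard as for arbitrary inertia. This holds for the fixed objective $x_3-x_1^2-x_2^2$ over a polytope, and for box-constrained programs with two negative eigenvalues. Computing a local minimizer with two negative eigenvalues is NP-hard. The main tool is a linear program of polynomial size whose optimal value reproduces a paraboloid, perturbed by a small multiple of a given smooth planar function.

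**Key words.** quadratic programming, inertia, matrix modification, trust region methods, KKT points, computational complexity

**AMS subject classifications.** 90C20, 90C26, 90C60, 68Q17, 65K05

## 1. Introduction.

Our subject is the quadratic program

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad q(x)=g^Tx+\tfrac12x^THx\qquad\text{subject to}\quad Ax\le b, \tag{1.1}$$

where the data are rational, $H$ is symmetric, and the feasible set $P$ is nonempty and bounded. When $P$ is a box, (1.1) is the trust-region subproblem in the infinity norm.

A common response to an indefinite $H$ is to replace it by

$$\hat H=H+\sum_{j=1}^{r}\delta_jv_jv_j^T\succeq0,\qquad \delta_j>0. \tag{1.2}$$

O'Leary [16], Nash [15] and Arioli et al. [3] take the $v_j$ to be Lanczos vectors. Zhou, Griffin and Akrotirianakis [23] choose the weights so that the modification imitates a trust region, namely a box aligned with the conjugate directions. They report that five terms per subproblem are enough in practice, and they announce an extension to constrained problems. Their box is convenient because the model decouples over it, which does not happen for a prescribed box or polytope.

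This raises the question studied here. The least possible $r$ in (1.2) is the number of negative eigenvalues of $H$. If this number is a small constant, can a local solution of (1.1) be found in polynomial time, as it can when $r=0$?

For global solutions the role of inertia is well understood. Convex programs are solvable in polynomial time [12]. Pardalos and Vavasis [17] proved NP-hardness with one negative eigenvalue. For any fixed number of negative eigenvalues, Vavasis [20] gave an approximation algorithm whose cost is polynomial in the reciprocal of the tolerance.

For local solutions, the hardness results known to us put no bound on the inertia. Ye [22] approximates a KKT point in time polynomial in the reciprocal of the tolerance. Fearnley, Goldberg, Hollender and Savani [8] proved that computing an exact KKT point over a box is CLS-complete. Their reduction simulates a circuit and spends nonconvex terms on each of its gates. Ahmadi and Zhang [2] proved that computing a local minimizer is NP-hard. Bach et al. [4] showed that the active-set method can need exponentially many steps on a concave quadratic, but that bound concerns one method and not the problem.

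The class CLS equals PPAD ∩ PLS. Its complete problems include finding a KKT point, to a tolerance written in binary, of a general smooth function given by a circuit [7]. No polynomial-time algorithm is known for them.

We show that both local problems become hard at exactly two negative eigenvalues.

| negative eigenvalues | KKT point | local minimizer | global minimizer |
|---|---|---|---|
| none | polynomial | polynomial | polynomial [12] |
| at most one | polynomial | polynomial (Theorem 2.2) | NP-hard [17] |
| at most two | CLS-complete (Theorems 3.7, 4.2) | NP-hard (Theorem 6.1) | NP-hard |
| unrestricted | CLS-complete [8] | NP-hard [2] | NP-hard |

The main result is the CLS-completeness in the third row. It holds for the objective $x_3-x_1^2-x_2^2$ over a polytope, and for box constraints with two negative eigenvalues. The box version contains the theorem of [8], and its proof does not use that theorem. We also obtain CLS-hardness for unconstrained piecewise cubic $C^2$ functions that are convexified everywhere by one constant matrix of rank two.

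The CLS results concern exact solutions or tolerances written in binary. The instances contain numbers of exponential magnitude, so there is no conflict with [20, 22].

The other two new entries of the table are easier. The algorithm for one negative eigenvalue bisects on a single parameter, an idea used by Adsul et al. [1] for games of rank one. The NP-hardness proof combines the ideas of [17] and [2]. Mehta [14] found a similar transition for bimatrix games, which are PPAD-hard at rank three.

Section 1.1 fixes terminology and Section 1.2 explains the reduction. Section 2 gives the algorithm for one negative eigenvalue. Section 3 proves the main theorem, and Section 4 transfers it to boxes and to unconstrained problems. Section 5 lists open questions. The appendix treats local minimizers.

### 1.1. Notation.

Unmarked norms are Euclidean, $e_i$ is a coordinate vector, and $t_+=\max(t,0)$. The *size* of a rational object is the length of its binary encoding. *Computable* means computable in polynomial time.

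A point $x$ of a closed convex set $X$ is *$\epsilon$-stationary* for $f$ on $X$ if

$$\nabla f(x)^T(x'-x)\ge-\epsilon\|x'-x\|\qquad\text{for all }x'\in X. \tag{1.3}$$

On a polytope, the $0$-stationary points are the KKT points. On $\mathbb R^n$, (1.3) says that $\|\nabla f(x)\|\le\epsilon$.

We use three standard facts.

* (F1) A rational linear program with a finite optimum has a computable optimal solution. Its size is bounded by a fixed polynomial in the size of the data [18].
* (F2) An exact minimizer of a rational convex quadratic over a rational polytope is computable [12].
* (F3) If the rational system $Ax\le b$ has a nonempty solution set $P$, then there is a computable $\Theta\ge1$ such that $\operatorname{dist}(x,P)\le\Theta\|(Ax-b)_+\|_\infty$ for all $x$. This is Hoffman's bound [11] with the usual estimate of subdeterminants [18].

### 1.2. Motivating the reduction.

A quadratic program makes a binary decision by driving a product $\alpha\beta$ of two nonnegative slacks to zero. In general each product costs one negative eigenvalue. Many products can share one if they telescope.

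Let $R_j=R_{j-1}/2>0$, and for variables $t_0,t_1,\dots$ put

$$\alpha_j=t_j+R_j+t_{j-1},\qquad \beta_j=t_j+R_j-t_{j-1},\qquad \omega_j=2R_jt_j+R_j^2 . \tag{1.4}$$

Then $\alpha_j\beta_j=t_j^2-t_{j-1}^2+\omega_j$, and so

$$\sum_{j=i+1}^{l}\omega_j=t_i^2-t_l^2+\sum_{j=i+1}^{l}\alpha_j\beta_j . \tag{1.5}$$

Each $\omega_j$ is affine. Hence the only concave term in $\sum_{j=1}^l\alpha_j\beta_j$ is $-t_0^2$. When the slacks are nonnegative and the products vanish, $t_j=|t_{j-1}|-R_j$. The signs of the $t_j$ then encode the position of $t_0$ in binary.

Two negative eigenvalues can thus read the position of a point $u$ in the plane. We pass the resulting bits to a circuit, written as linear constraints, that evaluates a hard planar function near $u$. The output enters the objective with a weight so small that falsifying a bit never pays. The bits are unreliable near cell boundaries, so we use four shifted grids and take the largest of the four values. A maximum needs only linear constraints.

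Several ingredients are borrowed. Repeated folding comes from Ben-Tal and Nemirovski [6], and its form for the square function from Yarotsky [21] and Beach et al. [5]. Bach et al. [4] use a related extended formulation of a parabola. The linear descriptions of gates and products are those of Valiant [19] and McCormick [13]. A maximum of local pieces over shifted grids appears in [8].

## 2. Algorithm.

In this section $H$ has exactly one negative eigenvalue; the convex case is (F2). Symmetric Gaussian elimination yields a computable $p$ with $p^THp<0$. Put

$$v=Hp,\qquad \delta=1/|p^THp|,\qquad \hat H=H+\delta vv^T .$$

If $v^Ty=0$, then $y^THy\ge0$, since otherwise $H$ would be negative definite on the span of $p$ and $y$. Every $x$ can be written as $y+\theta p$ with $v^Ty=0$, and then $x^T\hat Hx=y^THy$. Thus $\hat H\succeq0$.

Let $[l,h]$ be the range of $v^Tx$ on $P$, and define

$$\phi(t)=\min\{q(x):x\in P,\ v^Tx=t\},\qquad t\in[l,h]. \tag{2.1}$$

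On this slice $q(x)=g^Tx+\frac12x^T\hat Hx-\frac12\delta t^2$. So for rational $t$, both $\phi(t)$ and a minimizer are computable by (F2). We may assume $l<h$.

The function $\phi$ can have exponentially many pieces. The next lemma shows that their endpoints have polynomial size.

**Lemma 2.1.** *There is a computable integer $D$ such that $\phi$ is monotone on every closed subinterval of $[l,h]$ whose interior contains no rational number with denominator at most $D$.*

*Proof.* For a set $I$ of constraints, let $K_I$ be the polyhedron of all $(x,t,\lambda,\nu)$ with

$$Ax\le b,\quad A_Ix=b_I,\quad v^Tx=t,\quad g+Hx+A_I^T\lambda+\nu v=0,\quad\lambda\ge0 .$$

Since $q$ is convex on each slice, $q(x)=\phi(t)$ at every point of $K_I$. The projections $T_I$ of the nonempty $K_I$ onto the $t$-axis are closed intervals, and they cover $[l,h]$.

By (F1), the endpoints of $T_I$ are attained at two points of $K_I$ whose size is polynomial, uniformly in $I$. The segment joining these points lies in $K_I$. Hence $\phi$ agrees on $T_I$ with a polynomial of degree at most two whose coefficients have polynomial size. Let $D$ bound the denominators of the endpoints of all $T_I$ and of the isolated critical points of these polynomials. One may take $\log_2D$ to be a fixed polynomial in the size of the data.

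Take an interval $J$ as in the statement and a $T_I$ that meets its interior. Then $J\subset T_I$, and the corresponding polynomial is monotone on $J$. □

**Algorithm 1** Local minimization with one matrix modification

1. Choose an integer $M\ge4D^2(h-l)$ of polynomial size. Set $\tau=(h-l)/M$ and write $t_i=l+i\tau$.
2. Set $i=0$ and $j=M$.
3. While $i<j$: put $k=\lfloor(i+j)/2\rfloor$; if $\phi(t_k)\le\phi(t_{k+1})$, set $j=k$; otherwise set $i=k+1$.
4. Let $J=[l,h]\cap[t_i-\tau,t_i+\tau]$. If the interior of $J$ contains a rational number with denominator at most $D$, call it $r$. Otherwise set $r=t_i$.
5. Let $t^*$ be whichever of $t_i$ and $r$ has the smaller value of $\phi$. Return a minimizer $x^*$ in (2.1) for $t=t^*$.

**Theorem 2.2.** *If $H$ has at most one negative eigenvalue, then an exact local minimizer of (1.1) can be computed in polynomial time.*

*Proof.* Distinct rationals with denominators at most $D$ differ by at least $1/D^2$. So $J$ contains at most one of them, and continued fractions find it in polynomial time [18]. Step 3 evaluates $\phi$ at $O(\log M)$ points. The running time is therefore polynomial.

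Step 3 preserves two conditions: either $i=0$ or $\phi(t_{i-1})\ge\phi(t_i)$, and either $j=M$ or $\phi(t_j)\le\phi(t_{j+1})$. At termination, $\phi(t_i)$ is thus no larger than the value at either endpoint of $J$.

By Lemma 2.1, the minimum of $\phi$ on $J$ is attained at an endpoint or at $r$. Hence it is attained at $t^*$. Moreover, $J$ is a neighborhood of $t^*$ relative to $[l,h]$. For $x\in P$ near $x^*$ we obtain $q(x)\ge\phi(v^Tx)\ge\phi(t^*)=q(x^*)$. □

## 3. Complexity results.

We reduce from the following planar problem.

**Theorem 3.1** (Fearnley et al. [7]). *The following problem is CLS-hard. The input consists of rationals $\epsilon_0,L>0$ in binary and arithmetic circuits for a function $F$ and its gradient. The circuits can be evaluated exactly at rational points in polynomial time. It is promised that $F$ is continuously differentiable on $[0,1]^2$, and that $F$ and $\nabla F$ are $L$-Lipschitz there. The task is to find $z\in[0,1]^2$ such that, for $i=1,2$,*

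$$z_i>0\ \Rightarrow\ \partial_iF(z)\le\epsilon_0,\qquad z_i<1\ \Rightarrow\ \partial_iF(z)\ge-\epsilon_0 . \tag{3.1}$$

Fix an instance. Let $k\ge1$ be the least integer with $N:=2^{k+1}-1\ge46L/\epsilon_0$, and put

$$U=[0,N]^2,\qquad \psi(u)=\frac{N^2}{L}F(u/N).$$

Then $\nabla\psi$ is $1$-Lipschitz and $\|\nabla\psi\|\le N$ on $U$.

For each integer point $c\in U$, let $\ell_c$ be the affine function whose value and gradient at $c$ are those of $\psi$, rounded to nearest integers. Its three coefficients are integers computable from $c$. Define

$$p_c(u)=\ell_c(u)-20\|u-c\|^2,\qquad \Psi(u)=\max_{c\in U\cap\mathbb Z^2}p_c(u). \tag{3.2}$$

The first lemma shows that only nearby pieces matter in (3.2), and that their gradients are close to that of $\psi$.

**Lemma 3.2.** *Let $u\in U$ and $c\in U\cap\mathbb Z^2$.*

*(a) If $\|u-c\|_\infty\ge3/4$, then $p_c(u)\le\Psi(u)-1$.*

*(b) If $\|u-c\|_\infty\le1$, then $\|\nabla p_c(u)-\nabla\psi(u)\|_\infty\le42$.*

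*Proof.* With $\rho=\|u-c\|$, Taylor's theorem gives

$$|\ell_c(u)-\psi(u)|\le\tfrac12+\rho/\sqrt2+\tfrac12\rho^2\le1+\rho^2 .$$

Let $c'$ be an integer point nearest to $u$, and put $\rho'=\|u-c'\|$. Then $\rho'^2\le1/2$. In each coordinate, $|u_i-c_i'|\le\min(|u_i-c_i|,1/2)$. Under the hypothesis of (a) this gives $\rho^2-\rho'^2\ge\frac9{16}-\frac14>\frac14$. Therefore

$$p_{c'}(u)-p_c(u)\ge19(\rho^2-\rho'^2)-2-2\rho'^2\ge\tfrac{19}4-3>1 .$$

For (b), each component of the difference is at most $\frac12+\sqrt2+40$ in absolute value. □

We will build a linear program whose value is close to $\|u\|^2+\eta\Psi(u)$ for a small $\eta>0$. The first component acts on one coordinate $y\in[0,N]$.

Fix a parity $a\in\{0,1\}$. Call the integers $a,a+2,\dots,a+N-1$ *centers*, and the integers $a+1,a+3,\dots,a+N-2$ *walls*. Put $o=a-1+2^k$ and $R_j=2^{k-j}$. For $\xi\in\{0,1\}^k$, with signs $\varsigma_i=2\xi_i-1$, consider the numbers

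$$o+\sum_{i=1}^{j}\varsigma_1\cdots\varsigma_iR_i,\qquad 0\le j\le k. \tag{3.3}$$

For $j<k$ this number is a wall. For $j=k$ it is a center, which we denote by $c(\xi)$.

Suppose that $y$ is not a wall. Define

$$t_0^*=y-o,\qquad t_j^*=|t_{j-1}^*|-R_j\quad(j\ge1),$$

so that $|t_j^*|\le R_j$. The *code* of $y$ is the vector $\xi^*\in\{0,1\}^k$ with $\xi_j^*=1$ exactly when $t_{j-1}^*>0$. Substituting $t_{j-1}^*=\varsigma_j(R_j+t_j^*)$ repeatedly shows that $|t_j^*|$ is the distance from $y$ to the number (3.3) formed from $\xi^*$. Consequently

$$|t_j^*|\ge\operatorname{dist}(y,\text{walls})\quad(0\le j<k),\qquad |t_k^*|=|y-c(\xi^*)|\le1 . \tag{3.4}$$

In particular, $c(\xi^*)$ is the unique center within distance $1$ of $y$.

Let $0<\gamma\le1/4$, $0<\eta<1/20$ and $m>k$; they are fixed in (3.8) below. In the notation (1.4), impose the linear constraints

$$\begin{aligned}
&t_0=y-o,\qquad \alpha_j\ge0,\quad\beta_j\ge0,\quad t_j\le R_j &&(1\le j\le m),\\
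&0\le\xi_j\le1,\qquad \gamma\xi_j\le\alpha_j,\quad\gamma(1-\xi_j)\le\beta_j &&(1\le j\le k).
\end{aligned} \tag{3.5}$$

They imply $|t_j|\le R_j$. Associate with them the affine function

$$S=2oy-o^2+\sum_{j=1}^k\omega_j+(1-20\eta)\sum_{j=k+1}^m\omega_j .$$

**Lemma 3.3.** *Suppose that $y\in[0,N]$ is not a wall. Let $\xi^*$ be its code, and put $c=c(\xi^*)$.*

*(a) If $y$ has distance at least $\gamma$ from every wall, then $(t^*,\xi^*)$ satisfies (3.5), and at this point $S\le y^2-20\eta(y-c)^2$.*

*(b) If $|y-c|\le3/4$, then for every solution $(t,\xi)$ of (3.5) there is $e\ge0$ such that*

$$\|\xi-\xi^*\|_\infty\le e/\gamma,\qquad S\ge y^2-20\eta(y-c)^2-R_m^2+\left(\tfrac14-80\eta\right)e .$$

*Proof.* Applying (1.5) to both sums in $S$ gives

$$S=y^2-20\eta\,t_k^2+\sum_{j=1}^k\alpha_j\beta_j+(1-20\eta)\Big(\sum_{j=k+1}^m\alpha_j\beta_j-t_m^2\Big). \tag{3.6}$$

At $t^*$ we have $\alpha_j=2(t_{j-1}^*)_+$ and $\beta_j=2(-t_{j-1}^*)_+$. All products therefore vanish, and (a) follows from (3.4) and (3.6).

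For (b), put

$$s_j=\min(\alpha_j,\beta_j)=t_j+R_j-|t_{j-1}|,\qquad \sigma_j=s_1+\dots+s_j,\qquad e=\min(\sigma_k,\tfrac14),$$

with $\sigma_0=0$. By induction, $|t_j-t_j^*|\le\sigma_j$. By (3.4), $|t_j^*|\ge1/4$ for $j<k$. Hence, for $1\le j\le k$,

$$\alpha_j\beta_j=s_j(s_j+2|t_{j-1}|)\ge2s_j\left(\tfrac14-\sigma_{j-1}\right)_+\ge\int_{\sigma_{j-1}}^{\sigma_j}2\left(\tfrac14-\sigma\right)_+d\sigma .$$

Summing gives $\sum_{j\le k}\alpha_j\beta_j\ge e/2-e^2\ge e/4$. Since $|t_k|$ and $|t_k^*|$ are at most $1$,

$$t_k^2-(y-c)^2\le\min(2\sigma_k,1)\le4e .$$

Inserting these two estimates in (3.6) proves the bound on $S$.

If $\sigma_k\ge1/4$, then $e/\gamma\ge1$ and the bound on $\xi$ is immediate. Otherwise $t_{j-1}$ has the sign of $t_{j-1}^*$ for each $j\le k$. When this sign is positive, $\gamma(1-\xi_j)\le\beta_j=s_j\le e$. When it is negative, $\gamma\xi_j\le\alpha_j=s_j\le e$. □

The second component evaluates $\ell_c$ from the code. Fix a pair of parities $a\in\{0,1\}^2$. A vector $\xi^*\in\{0,1\}^{2k}$ then determines, coordinate by coordinate, an integer point $c(\xi^*)\in U$.

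**Lemma 3.4.** *One can compute an integer $\Lambda$, a polytope $C_a$ in the variables $(u,\xi)\in U\times[0,1]^{2k}$ and auxiliary variables, and a linear function $Z$ on $C_a$, such that the following hold for every $\xi^*\in\{0,1\}^{2k}$.*

*(a) For each $u\in U$, the pair $(u,\xi^*)$ extends to a point of $C_a$.*

*(b) Every point of $C_a$ satisfies $|Z-\ell_{c(\xi^*)}(u)|\le\Lambda\|\xi-\xi^*\|_\infty$.*

*Proof.* Write $\ell_{c(\xi^*)}(u)=\mu_0+\mu_1u_1+\mu_2u_2$. The integers $\mu_i$ are computable from $\xi^*$. We can therefore construct a circuit of polynomially many NAND gates, say $B$, that outputs their digits in two's complement. Thus $\mu_i=\sum_l\kappa_lz_{il}^*$, with fixed weights $\kappa_l=\pm2^l$ and output bits $z_{il}^*$.

Give each wire a variable in $[0,1]$, the inputs being $\xi$. For a gate with inputs $z',z''$ and output $z$, impose

$$z\ge1-z',\qquad z\ge1-z'',\qquad z\le2-z'-z'' .$$

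The correct Boolean values satisfy these constraints. If both inputs are within $\theta$ of Boolean values, then the output is within $2\theta$ of their NAND. So every wire is within $2^B\|\xi-\xi^*\|_\infty$ of its value on input $\xi^*$.

For $i=1,2$, introduce variables $v_{il}$ with

$$0\le v_{il}\le Nz_{il},\qquad 0\le u_i-v_{il}\le N(1-z_{il}). \tag{3.7}$$

When $z_{il}$ is Boolean, $v_{il}=z_{il}u_i$ is feasible, which proves (a). In general, (3.7) gives $|v_{il}-z_{il}^*u_i|\le N|z_{il}-z_{il}^*|$. Thus (b) holds with

$$Z=\sum_l\kappa_l(z_{0l}+v_{1l}+v_{2l}),\qquad \Lambda=2^B(2N+1)\sum_l|\kappa_l| .\qquad□$$

Enlarge $\Lambda$ so that it serves all four pairs $a$ and satisfies $\Lambda\ge N+61$. It does not depend on $\gamma$, $\eta$ or $m$. We may therefore choose

$$\gamma=\frac1{20\Lambda},\qquad \eta=\frac{\gamma}{8\Lambda},\qquad m=\min\{j:R_j\le\eta/2\}. \tag{3.8}$$

The numbers $\gamma$ and $\eta$ have polynomial size, and $m$ is polynomially bounded.

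For each $a\in\{0,1\}^2$, let $P_a$ be the polytope defined by $C_a$ together with two copies of (3.5). Copy $i$ has $y=u_i$ and parity $a_i$, and it supplies the corresponding half of $\xi$. Let $S_1$ and $S_2$ be the affine functions of the two copies, and put

$$w_a=S_1+S_2+\eta Z .$$

Let $V_a(u)$ be the minimum of $w_a$ over the points of $P_a$ with the given $u$, and $+\infty$ if there are none. This is a convex function of $u$. Finally, put $V=\max_aV_a$.

**Theorem 3.5.** *For all $u\in U$,*

$$\|u\|^2+\eta\Psi(u)-\eta^2\ \le\ V(u)\ \le\ \|u\|^2+\eta\Psi(u). \tag{3.9}$$

*Proof.* We begin with the lower bound. Let $c$ attain the maximum in (3.2), and let $a$ be its pair of parities. By Lemma 3.2(a), $\|u-c\|_\infty<3/4$.

Take any point of $P_a$ with this $u$. Apply Lemma 3.3(b) to both coordinates, and let $e$ be the sum of the two resulting numbers. Lemma 3.4(b) gives $Z\ge\ell_c(u)-\Lambda e/\gamma$. Therefore

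$$w_a\ge\|u\|^2+\eta p_c(u)-2R_m^2+\Big(\frac14-80\eta-\frac{\eta\Lambda}{\gamma}\Big)e .$$

By (3.8), $\eta\Lambda/\gamma=1/8$, $80\eta\le1/8$ and $2R_m^2\le\eta^2$. This proves the lower bound.

For the upper bound, fix any $a$. Call a point of $U$ *clear* if each of its coordinates has distance at least $\gamma$ from the walls for that coordinate. If $u$ is clear and $c$ is the integer point given by its code, then Lemmas 3.3(a) and 3.4 give

$$V_a(u)\le\|u\|^2+\eta p_c(u). \tag{3.10}$$

Since $p_c\le\Psi$, this settles the clear points.

Now suppose that $u$ is not clear. Replace each coordinate that lies at distance less than $\gamma$ from a wall $z$ by the two values $z\pm\gamma$. Walls lie in $[1,N-1]$, so this produces two or four clear points $u^i\in U$. There are convex weights $\theta_i$ with

$$u=\sum_i\theta_iu^i,\qquad \sum_i\theta_i\|u^i\|^2\le\|u\|^2+2\gamma^2,\qquad \|u^i-u\|\le3\gamma .$$

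Let $c^i$ be the integer point given by the code of $u^i$. In a replaced coordinate it equals $z\pm1$, so

$$1-\gamma\le\|u-c^i\|_\infty\le1+\gamma .$$

The left inequality and Lemma 3.2(a) give $p_{c^i}(u)\le\Psi(u)-1$. The right inequality gives $\|\nabla p_{c^i}(u)\|\le N+61\le\Lambda$. Since $p_{c^i}$ is concave,

$$p_{c^i}(u^i)\le\Psi(u)-1+3\gamma\Lambda .$$

Now use the convexity of $V_a$, inequality (3.10) at each $u^i$, and the identity $2\gamma^2=16\gamma\Lambda\eta$. We obtain

$$V_a(u)\le\|u\|^2+\eta\big(\Psi(u)-1+19\gamma\Lambda\big)\le\|u\|^2+\eta\Psi(u).\qquad□$$

We can now write down the quadratic program. Its variables are $u$, a scalar $w$, and disjoint copies of the remaining variables of the four $P_a$. All variables of the $P_a$ have explicit bounds, so we can compute a number $\bar w$ that bounds every $w_a$ on $P_a$ from above. The program is

$$\begin{array}{ll}
\text{minimize}&q(x)=w-u_1^2-u_2^2\\
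\text{subject to}&\text{the constraints of }P_a\ \text{ and }\ w_a\le w\le\bar w,\qquad a\in\{0,1\}^2 .
\end{array} \tag{3.11}$$

Its feasible set $P$ is a polytope of polynomial size. For each $u\in U$, the least feasible $w$ is $V(u)$.

**Lemma 3.6.** *Suppose that $x=(u,w,\dots)\in P$ satisfies*

$$\nabla q(x)^T(x'-x)\ge-\eta^2\qquad\text{for all }x'\in P. \tag{3.12}$$

*Let $\hat u$ be an integer point nearest to $u$. Then $z=\hat u/N$ satisfies (3.1).*

*Proof.* Given $u'\in U$, choose $x'\in P$ with $w'=V(u')$. Since $w\ge V(u)$, (3.12) gives

$$V(u')-V(u)-2u^T(u'-u)\ge-\eta^2 .$$

By (3.9),

$$\|u'-u\|^2+\eta\big(\Psi(u')-\Psi(u)\big)\ge-2\eta^2 .$$

Let $d=\pm e_i$ be such that $u'=u+\eta d\in U$, and let $c$ attain the maximum in (3.2) at $u'$. By the last display and the concavity of $p_c$,

$$-3\eta\le\Psi(u')-\Psi(u)\le p_c(u')-p_c(u)\le\eta\,d^T\nabla p_c(u).$$

Lemma 3.2(a) gives $\|u-c\|_\infty\le3/4+\eta\le1$. Lemma 3.2(b) then gives $d^T\nabla\psi(u)\ge-45$. Since $\|\hat u-u\|\le1$, it follows that $d^T\nabla\psi(\hat u)\ge-46$. Equivalently,

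$$d^T\nabla F(z)\ge-46L/N\ge-\epsilon_0 .$$

If $z_i<1$, then $u_i\le N-1/2$, so $d=e_i$ is allowed. If $z_i>0$, then $u_i\ge1/2$, so $d=-e_i$ is allowed. This proves (3.1). □

**Theorem 3.7.** *Computing a KKT point of $x_3-x_1^2-x_2^2$ over a nonempty rational polytope, given by inequalities, is CLS-complete. So is computing an $\epsilon$-stationary point when $\epsilon$ is given in binary.*

*Proof.* Let $G$ be a computable bound on the diameter of $P$ in (3.11). Every $(\eta^2/G)$-stationary point satisfies (3.12), and so does every KKT point. Hardness follows from Lemma 3.6 and Theorem 3.1.

Membership holds for every program (1.1), by a standard rounding argument (cf. [8]). By [7], the following problem is in CLS: find $\tilde x\in P$, with active set $I$, such that $\|\nabla q(\tilde x)+A_I^T\lambda\|\le\epsilon'$ for some $\lambda\ge0$. Given such a point, solve the linear program

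$$\min_{x,\lambda,\tau}\ \tau\quad\text{subject to}\quad Ax\le b,\quad A_Ix=b_I,\quad \lambda\ge0,\quad \|g+Hx+A_I^T\lambda\|_\infty\le\tau .$$

Its value lies in $[0,\epsilon']$. By (F1), this value has polynomial size, independently of $I$ and $\epsilon'$. For a suitable computable $\epsilon'$ the value is therefore zero, and the solution is an exact KKT point. □

## 4. Box-constrained and unconstrained problems.

Moving constraints into the objective as a convex penalty creates no new negative eigenvalues. The next lemma shows that it creates no spurious stationary points either.

Let $P$ and $q$ be as in (3.11), possibly with slack variables appended. Slacks do not affect Lemma 3.6. Let $G\ge1$ be a computable bound on both the diameter of $P$ and $\max_P\|\nabla q\|$. Note that $\nabla q$ is $2$-Lipschitz.

**Lemma 4.1.** *Let $X\supset P$ be closed and convex. Let $\pi$ be a differentiable convex function that vanishes on $P$. Suppose that, for some $\nu\in\{2,3\}$ and $\Theta\ge1$,*

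$$\pi(x)\ge\operatorname{dist}(x,P)^\nu/\Theta^\nu\qquad\text{on }X .$$

*Put $\epsilon=\eta^2/(7G)$ and $M=5G\Theta^\nu/\epsilon^2$. If $x$ is $\epsilon$-stationary for $q+M\pi$ on $X$, then its projection $\hat x$ onto $P$ satisfies (3.12).*

*Proof.* For $x'\in P$, convexity gives $\nabla\pi(x)^T(x'-x)\le-\pi(x)$. Hence

$$\nabla q(x)^T(x'-x)\ge M\pi(x)-\epsilon\|x'-x\| . \tag{4.1}$$

Let $d=\|x-\hat x\|$. Taking $x'=\hat x$ yields

$$5Gd^\nu/\epsilon^2\le(G+2d+1)d .$$

If $d>1$, the right side is at most $4Gd^2$, which is impossible. So $d\le1$. The right side is then at most $4Gd$, and $d^\nu\ge d^3$, so $d\le\epsilon$.

For any $x'\in P$, (4.1) now gives

$$\begin{aligned}
\nabla q(\hat x)^T(x'-\hat x)&=\nabla q(x)^T(x'-x)+\big(\nabla q(\hat x)-\nabla q(x)\big)^T(x'-\hat x)+\nabla q(x)^T(x-\hat x)\\
&\ge-\epsilon(G+1)-2\epsilon G-\epsilon(G+2)\ \ge\ -7G\epsilon=-\eta^2 .\qquad□
\end{aligned}$$

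**Theorem 4.2.** *Computing a KKT point of*

$$\text{minimize}\quad g^Ts+\tfrac12s^THs\qquad\text{subject to}\quad\|s\|_\infty\le1$$

*is CLS-complete, even when $H$ becomes positive semidefinite after its first two diagonal entries are increased by given amounts. In particular, it is CLS-complete when $H$ has at most two negative eigenvalues. The same holds for $\epsilon$-stationary points with $\epsilon$ given in binary.*

*Proof.* Append bounded slack variables to (3.11), so that $P=\{x\in X:Cx=d\}$ for a rational box $X$ with nonempty interior. By (F3), Lemma 4.1 applies to $\pi(x)=\|Cx-d\|^2$ with $\nu=2$ and a computable $\Theta$. The Hessian of $q+M\pi$ is

$$2MC^TC-2e_1e_1^T-2e_2e_2^T .$$

From an $\epsilon$-stationary point on $X$ we compute $\hat x$ by (F2), and then a solution of (3.1) by Lemma 3.6.

A translation and a diagonal scaling take $X$ to the unit ball of the infinity norm. They preserve the stated property of the Hessian and change the required tolerance by a computable factor. Membership was shown in the proof of Theorem 3.7. □

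In Theorem 4.2 the positive part of $H$ has large rank. This is to be expected, since box-constrained programs with a Hessian of fixed rank can be solved globally in polynomial time [10].

The same lemma applies to the unconstrained problems considered in [23].

**Theorem 4.3.** *Given rational data and a tolerance $\epsilon$ in binary, it is CLS-hard to find a point with $\|\nabla f(x)\|\le\epsilon$ for*

$$f(x)=x_3-x_1^2-x_2^2+M\sum_i(a_i^Tx-b_i)_+^3,$$

*where $M>0$ and the inequalities $a_i^Tx\le b_i$ define a nonempty polytope. Every such $f$ is twice continuously differentiable, has bounded level sets, and satisfies $\nabla^2f(x)+2e_1e_1^T+2e_2e_2^T\succeq0$ for all $x$.*

*Proof.* The sum $\pi(x)=\sum_i(a_i^Tx-b_i)_+^3$ is convex and $C^2$. By (F3), it is at least $\operatorname{dist}(x,P)^3/\Theta^3$, where $P$ is the polytope. This gives the stated properties of $f$. For hardness, take the inequalities of (3.11) and apply Lemma 4.1 with $X=\mathbb R^n$ and $\nu=3$. Then use (F2) and Lemma 3.6. □

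## 5. Conclusions and Future Work.

One rank-one modification reduces the local solution of a quadratic program to polynomially many convex programs. Two are already enough to express every problem in CLS. A polynomial-time method for KKT points with two negative eigenvalues would therefore give one for arbitrary inertia. This applies equally to matrix modification methods [23] and to inertia controlling active-set methods [9].

Our reduction depends on a very wide range of scales, as (3.8) shows. It says nothing about well-scaled problems at moderate accuracy, so it does not contradict the favorable experience with a few modifications reported in [23]. It would be useful to know whether a fixed number of negative eigenvalues permits exact KKT points in polynomial time after a small random perturbation of the data.

A second question concerns local minimizers of the concave objective in Theorem 3.7. Finding one is CLS-hard by that theorem. The stronger result in the appendix uses positive eigenvalues as well, and we have not determined the exact complexity of the concave case.

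## 6. Appendix.

Here we prove the remaining entry of the table in Section 1. The proof starts from a hard global problem with one negative eigenvalue, as in [17]. It then passes to a homogeneous form and uses the observation of [2] that a strictly copositive form has the origin as its only local minimizer on the orthant.

**Theorem 6.1.** *Unless P = NP, no polynomial-time algorithm computes a local minimizer of a rational quadratic function with at most two negative eigenvalues over $[0,1]^n$.*

*Proof.* Take a Boolean formula in $k$ variables, in conjunctive normal form with three literals per clause. Use the notation (1.4) with $R_j=2^{k-j}$. Let $P_0=\{x:A_0x\le b_0\}$ be the polytope of all $x=(t,\xi)$ with

$$|t_0|\le R_0,\qquad t_k=0,\qquad t_j\le R_j,\quad 0\le\xi_j\le1,\quad \xi_j\le\alpha_j,\quad1-\xi_j\le\beta_j\quad(1\le j\le k),$$

such that the literal values ($\xi_j$ or $1-\xi_j$) in each clause sum to at least $1$. It contains the point with $t=0$ and all $\xi_j=1/2$. By (1.5), on $P_0$,

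$$q_0(x):=\sum_{j=1}^k\omega_j-\tfrac19-t_0^2=\sum_{j=1}^k\alpha_j\beta_j-\tfrac19 .$$

If $\xi$ is a satisfying assignment, set $t_k=0$ and $t_{j-1}=(2\xi_j-1)(t_j+R_j)$. By downward induction, $|t_j|\le R_j-1$, so $t_j+R_j\ge1$. The point is therefore feasible, all products vanish, and $q_0=-1/9$.

Suppose instead that the formula is unsatisfiable. Rounding any feasible $\xi$ falsifies some clause. The three literal values in that clause are at most $1/2$ and sum to at least $1$, so one of them lies in $[1/3,1/2]$. For the corresponding index, $\alpha_j\beta_j\ge\xi_j(1-\xi_j)\ge2/9$. Hence $q_0\ge1/9$ on $P_0$.

The quadratic form $Q(x,\lambda)=\lambda^2q_0(x/\lambda)$ equals $\lambda$ times a linear form, minus $t_0^2$. It thus has at most two negative eigenvalues.

Since $P_0$ is bounded, the linear map $(x,\lambda)\mapsto y=(\lambda b_0-A_0x,\lambda)$ is injective. It takes the cone $\{(\lambda x,\lambda):x\in P_0,\ \lambda\ge0\}$ onto a cone

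$$\mathcal K=\{y\ge0:Cy=0\}$$

with computable $C$. Regard $Q$ as a form in $y$ by means of a rational left inverse of this map. It still has at most two negative eigenvalues.

Let $G\ge1$ be a computable bound on the norm of the Hessian of $Q$. Compute $\mu>0$ such that $\lambda^2/9\ge\mu\|y\|^2$ on $\mathcal K$. By (F3), compute $\Theta$ such that $\operatorname{dist}(y,\mathcal K)\le\Theta\|Cy\|$ for $y\ge0$. Define

$$\tilde Q(y)=Q(y)+\Theta^2(\mu+G^2/\mu)\|Cy\|^2 .$$

This form also has at most two negative eigenvalues.

If the formula is satisfiable, then $\tilde Q$ is negative along a ray of $\mathcal K$. The origin is then not a local minimizer on $[0,1]^n$.

If the formula is unsatisfiable, then $Q(y)\ge\mu\|y\|^2$ on $\mathcal K$. Take a unit vector $y\ge0$. Let $\hat y$ be its projection onto $\mathcal K$, and put $d=\|y-\hat y\|$. Then $\|\hat y\|^2=1-d^2$, and

$$\tilde Q(y)\ge\mu(1-d^2)-Gd+(\mu+G^2/\mu)d^2=\mu-Gd+G^2d^2/\mu>0 .$$

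Every nonzero point of the box is therefore improved by scaling it toward the origin. The origin is the only local minimizer.

Any local minimizer thus equals the origin if and only if the formula is unsatisfiable. □
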